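# The Exact Logarithmic Data Volume Loss of Battery-Operated Spectrum Access with Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A battery-operated secondary user (SU) senses $M$ of $N$ channels per slot and tries to deliver as much data as possible with energy $\mathcal E$. When the channel statistics are unknown and the channel state dictates the transmit power, the data volume loss is known to be $O(\ln\mathcal E)$. We also let the SU decide, after sensing, whether and at what power to transmit, and we determine the exact coefficient of $\ln\mathcal E$ against this stronger benchmark. No parametric fading model is assumed, and the channels may share a power constraint. The coefficient is the sum of a Kullback–Leibler term, paid for rejecting inferior channels, and a variance term, paid for learning the price of energy. For discrete transmission modes the second term vanishes, and our upper and lower bounds match on every instance. For continuous power control with a unique best channel set, they match on almost every instance, in a sense made precise below. When powers are chosen separately, an index algorithm attains the coefficient and has a finite-energy bound polynomial in $N$ and $M$.**

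***Index Terms*—Dynamic spectrum access, multi-armed bandit, energy constraint, power control, asymptotic optimality.**

## I. Introduction

A cognitive Internet of Things device spends energy on finding idle spectrum and on using it. It usually knows neither how often each channel is free nor how it fades, so part of its battery goes to learning. This cost is measured by the data volume loss, the shortfall from a device that knows the statistics.

The paper [1] models this task as a multi-armed bandit (MAB) with correlated data volume and energy consumption. Its Theorem 1 states a loss bound of order $\binom NM d_{\min}^{-2}\ln\mathcal E$, where $d_{\min}$ is the gap between the two best throughput-to-energy ratios of channel sets. We sharpen this theorem to the optimal coefficient and extend it to an SU that controls its transmissions.

### A. Related Works

Xia et al. [2] study budgeted MABs with multiple plays, and Zhou and Tomlin [3] give an $O(NM^4\ln\mathcal E)$ bound. Perrault et al. [4] treat matroid constraints. For $M=1$, Watanabe et al. [5] attain the optimal coefficient with Bernoulli rewards and costs. Cayci et al. [6] allow correlation and are optimal up to a constant factor for Gaussian pairs. Luedtke et al. [7] obtain optimal coefficients for multiple plays under a per-slot budget. Without a budget, Chen et al. [8] give logarithmic bounds for nonlinear set rewards.

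A second line of work concerns decisions made after a measurement. Energy-constrained sensing and access with known statistics is studied in [9]. With unknown statistics but no choice of what to measure, the problem becomes renewal optimization [10], [11]. In particular, Neely [10] shows that logarithmic cumulative loss is the right order under strong concavity.

### B. Motivation and Contributions

The SU in [1] must transmit on every idle channel, even in a deep fade. A better benchmark can skip such a channel or adapt its rate. Competing with it requires learning both which channels to sense and how much data a unit of energy is worth. To our knowledge, the exact cost of this joint problem has not been determined. Our contributions are as follows.

1. For per-channel power control, we give an index algorithm with loss at most $(C_{\rm sel}+C_{\rm pow}+o(1))\ln\mathcal E$, with explicit coefficients. Its finite-energy bound has no factor $\binom NM$ and allows tied optimal sets (Theorem 1).
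2. We attain the corresponding coefficient when the transmissions are coupled, for example by a shared power limit (Theorem 2).
3. We prove that both costs are necessary and that they add (Theorem 3).

Several tools are borrowed. The price formulation is Dinkelbach's [12]. The dual index and the use of rounds follow Honda and Takemura [13], and replacing the weakest leader follows Anantharam et al. [14]. The program defining $C_{\rm sel}$ is of Graves–Lai type [15]. Our second algorithm has the estimate, verify and recover structure of [16]. The converse for $C_{\rm pow}$ adapts Rissanen's coding argument [17].

### C. Organizations and Notations

Section II gives the model and the benchmark. Section III presents the algorithms and theorems, Section IV evaluates the coefficients, and Section V concludes. Proofs are in the appendices.

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathbb I[\cdot]$ for an indicator. The letter $S$ always denotes a set of $M$ channels. Constants $C_0$ are absolute. Constants $C$ may depend on the model and the instance, but not on $\mathcal E$. Both may change between occurrences.

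## II. System Model and Problem Formulation

### A. System Model

There are $N$ channels, and $1\le M\le N$. Sensing channel $i$ in slot $t$ returns a measurement $X_i(t)$ in a known compact metric space $\mathcal X_i$. A typical measurement is either "busy" or the gain of the idle channel. Measurements are independent across slots and channels, and $X_i(t)$ has an arbitrary unknown law $\nu_i$. We call $\nu=(\nu_i)$ an *instance*.

The SU starts with energy $\mathcal E>\varepsilon_{thres}$. It uses a slot whenever its residual energy at the start of the slot exceeds $\varepsilon_{thres}$.

### B. Transmission Process

In slot $t$, the SU senses a set $S_t=S$ and observes $x=(X_i(t))_{i\in S}$. It then picks a data volume and an energy consumption from a known *menu*,
$$(r_t,c_t)\in\mathcal A_S(x)\subseteq[0,M]\times[Mc_{\min},M],\qquad 0<c_{\min}\le1 .$$
Menus are nonempty, compact and continuous in $x$ in the Hausdorff metric. The energy includes all overheads.

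- The model is *separable* if each menu is a sum of per-channel menus $\mathcal A_i(x_i)\subseteq[0,1]\times[c_{\min},1]$ with the same properties.
- The model is *discrete* if all menus lie in one finite set.

After rescaling units, the model of [1] is the case $\mathcal X_i=\{0,1,\dots,L\}$ (busy, or the required power level) with one point in each menu. It is both separable and discrete.

### C. Problem Formulation

An algorithm $\pi$ chooses sets and menu points causally, possibly at random. Let $\tau$ be the number of slots it uses and $U^\pi(\mathcal E)=\mathbb E\sum_{t\le\tau}r_t$. Its data volume loss is
$$R(\mathcal E;\pi)=\sup_{\pi'}U^{\pi'}(\mathcal E)-U^\pi(\mathcal E),$$
where $\pi'$ may know $\nu$ and $\mathcal E$. With $\mathcal E'=\mathcal E-\varepsilon_{thres}$, we always have
$$n_0:=\lceil\mathcal E'/M\rceil\le\tau\le n:=\lceil\mathcal E'/(Mc_{\min})\rceil .$$

### D. Performance Benchmark

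For an energy price $\rho$, define
$$\phi_S(x,\rho)=\max_{(r,c)\in\mathcal A_S(x)}(r-\rho c),\qquad F_S(\rho)=F_S(\rho;\nu)=\mathbb E\,\phi_S(X,\rho).$$
*Transmitting at price $\rho$* means choosing the maximizer with the least energy. Each $F_S$ is convex with slopes in $[-M,-Mc_{\min}]$, and has a unique root $\rho_S\in[0,1/c_{\min}]$.

Put $\rho^*=\max_S\rho_S$ and $\Delta_S=-F_S(\rho^*)\ge0$. Let $\mathcal S^*=\{S:\Delta_S=0\}$ be the family of optimal sets and $I^*$ their union. We also write $\mathcal P=[0,1+1/c_{\min}]$ and $B=2+1/c_{\min}$.

**Lemma 1:** Every algorithm satisfies $|R-R_{\rm sel}-R_{\rm pow}|\le M\rho^*$, where
$$R_{\rm sel}=\mathbb E\sum_{t\le\tau}\Delta_{S_t},\qquad R_{\rm pow}=\mathbb E\sum_{t\le\tau}\big[\phi_{S_t}(X(t),\rho^*)-r_t+\rho^*c_t\big].\tag{1}$$

*Proof:* See Appendix B. ∎

All summands in (1) are nonnegative. For upper bounds we may therefore ignore the battery and sum over $n$ slots. Let $\Gamma_S(\rho)$ be the mean of the bracket in (1) when the SU senses $S$ and transmits at price $\rho$.

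*1) The selection coefficient:* Call $\nu'$ *confusing* if it agrees with $\nu$ on $I^*$, all $\mathrm{KL}(\nu_i\|\nu_i')$ are finite, and $F_S(\rho^*;\nu')>0$ for some $S$. Define $C_{\rm sel}$ as the infimum of $\sum_{S\notin\mathcal S^*}\eta_S\Delta_S$ over $\eta\ge0$ such that
$$\sum_{S\notin\mathcal S^*}\eta_S\sum_{i\in S}\mathrm{KL}(\nu_i\|\nu_i')\ge1\quad\text{for all confusing }\nu'.\tag{2}$$
It is finite by Pinsker's inequality.

In a separable model, $\phi_S=\sum_{i\in S}\phi_i$, where $\phi_i$ is defined from $\mathcal A_i$ and takes values in $[1-B,1]$ for $\rho\in\mathcal P$. Put
$$w_i(\rho)=\mathbb E\phi_i(X_i,\rho),\qquad w_i=w_i(\rho^*),\qquad b_i(\rho)=\max_x\phi_i(x,\rho).$$
Let $w^\circ$ be the $M$-th largest $w_i$, let $\Delta_i=w^\circ-w_i$, and let
$$K_i=\inf\Big\{\mathrm{KL}(\nu_i\|\mu):\int\phi_i(x,\rho^*)\,\mu(dx)>w^\circ\Big\},\qquad\inf\emptyset=\infty .$$

**Lemma 2:** In a separable model, $C_{\rm sel}=\sum_{i:\Delta_i>0}\Delta_i/K_i$. Moreover, if $\Delta_i>0$,
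$$K_i\le\sup_{\lambda\ge0,\ \lambda(b_i(\rho^*)-w^\circ)<1}\mathbb E\ln\big(1+\lambda[w^\circ-\phi_i(X_i,\rho^*)]\big).\tag{3}$$

*Proof:* See Appendix B. ∎

*2) The power coefficient:* Suppose the optimal set $S^*$ is unique. Write $F=F_{S^*}$ and
$$\psi_i(x;\nu)=\mathbb E[\phi_{S^*}(X,\rho_{S^*})\mid X_i=x],\qquad\sigma^2=\sum_{i\in S^*}\mathbb E\,\psi_i(X_i;\nu)^2 .$$
Each $\psi_i$ has mean zero. In a separable model, $\sigma^2=\sum_{i\in S^*}\operatorname{Var}\phi_i(X_i,\rho^*)$.

Call the instance *regular* if $S^*$ is unique and the right derivative $F'$ is differentiable at $\rho^*$. Then $\bar c=-F'(\rho^*)$ is the mean energy per slot at price $\rho^*$, and we define
$$C_{\rm pow}=\frac{F''(\rho^*)\,\sigma^2}{2\bar c^{\,2}}.\tag{4}$$

## III. Algorithm Design and Performance Analysis

### A. Algorithm Design

*1) Separable models:* Let $X_{i,s}$ be the $s$-th observed measurement of channel $i$, and let $\hat w_{i,m}(\rho)$ be the average of $\phi_i(X_{i,s},\rho)$ over $s\le m$. The evidence that $w_i(\rho)$ lies below a level $z$ is measured by the index
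$$g_{i,m}(\rho,z)=\sup_{\lambda\ge0,\ \lambda(b_i(\rho)-z)<1}\ \sum_{s\le m}\ln\big(1+\lambda[z-\phi_i(X_{i,s},\rho)]\big).\tag{5}$$
Put $\beta_k=\ln k+2\ln\ln(k+2)$.

**Algorithm 1.** Sense every channel at least once, using at most $N$ slots and price $0$. In round $k=1,2,\dots$, with current sample sizes $T_i=T_i(k)$:

1. Find the price $\hat\rho$ at which the $M$ largest values $\hat w_{i,T_i}(\hat\rho)$ sum to zero. Their channels form the leader set $\mathcal L$. Let $\ell$ be the leader with the smallest value, and $z$ that value.
2. Call $i\notin\mathcal L$ a challenger if $g_{i,T_i}(\hat\rho,z)\le\beta_k$.
3. Sense $\mathcal L$ for one slot. Then, for each challenger $i$, sense $(\mathcal L\setminus\{\ell\})\cup\{i\}$ for one slot. Transmit at price $\hat\rho$ throughout.

*Remark:* For $M\ge2$, ranking channels by their individual ratios, as in [1], need not find the best set. Take $M=2$, unit data, idle probabilities $(0.9,0.8,0.1)$, busy energy $0.1$ and idle energies $(0.2,1,1)$. The individual ratios favor $\{1,2\}$, whose ratio is $1.7/1.01$. The set $\{1,3\}$ has the larger ratio $1/0.38$.

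*2) General models:* For large $\mathcal E$, put $\Lambda=\ln n$, $m_1=\lceil\sqrt\Lambda\rceil$, $m_2=\lceil\Lambda^2\rceil$ and $\gamma=\Lambda^{-1/8}$. Let the quantizer $Q$ map a measurement to the nearest of the first $\lceil\ln\Lambda\rceil$ points of a fixed dense sequence in its space. Let $\hat F_{S,m}$ be $F_S$ computed under the product of the empirical marginals from the first $m$ visits to $S$. Denote its root by $\hat\rho_{S,m}$.

**Algorithm 2.**

1. *Pilot.* Sense every set $m_1$ times at price $0$. Put $\hat\rho=\max_S\hat\rho_{S,m_1}$, $\hat\Delta_S=-\hat F_{S,m_1}(\hat\rho)$ and $\hat{\mathcal S}=\{S:\hat\rho_{S,m_1}\ge\hat\rho-\gamma\}$. Let $\hat p_i$ be the quantized empirical law of channel $i$.
2. *Planning.* A plan consists of integers $m_S\in[m_1,m_2]$, with $m_S=m_2$ on $\hat{\mathcal S}$. Put $T_i=\sum_{S\ni i}m_S$. A tuple $p$ of quantized laws *certifies* if
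$$\sum_iT_i\,\mathrm{KL}(p_i\|Q\nu_i')\ge\Lambda+\sqrt\Lambda\tag{6}$$
for every instance $\nu'$ with no optimal set in $\hat{\mathcal S}$. A plan is admissible if every $p$ with $\max_i\|p_i-\hat p_i\|_1\le\gamma$ certifies. Choose an admissible plan minimizing $\sum_{S\notin\hat{\mathcal S}}m_S\hat\Delta_S$.
3. *Verification.* Sense each $S$ another $m_S$ times. If there was no admissible plan, or the quantized empirical laws of these new samples do not certify, sense every set $m_2$ more times and then replace $\hat{\mathcal S}$ by the family of all sets.
4. *Commitment.* From then on, sense a set maximizing $\hat\rho_{S,m_2}$ over $\hat{\mathcal S}$.

After the pilot, a set $S\in\hat{\mathcal S}$ with $m$ earlier visits uses price $\hat\rho_{S,m}$. All other sets use $\hat\rho$.

### B. Performance Analysis on Data Volume Loss

We first bound the two terms of (1) for Algorithm 1. Let $d$ be the smallest nonzero $|\Delta_i|$, with $d=1$ if there is none. Let
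$$\kappa=\max_S\ \sup_{\rho\in\mathcal P\setminus\{\rho^*\}}\frac{\Gamma_S(\rho)}{(\rho-\rho^*)^2}\in[0,\infty],\qquad H=\frac{MN^2B^7}{d^3}.$$

**Lemma 3:** On every instance of a separable model, Algorithm 1 satisfies
$$R_{\rm sel}\le\sum_{i:\Delta_i>0}\frac{8B^2\beta_n}{\Delta_i}+C_0H\quad\text{and}\quad R_{\rm sel}\le(C_{\rm sel}+o(1))\ln\mathcal E .$$

*Proof:* See Appendix C. ∎

**Lemma 4:** In a separable model, Algorithm 1 satisfies $R_{\rm pow}\le\kappa N^2B^4(1+\ln n)+C_0H$. If the model is discrete, $R_{\rm pow}=O(1)$. If the instance is regular, $R_{\rm pow}\le(C_{\rm pow}+o(1))\ln\mathcal E$.

*Proof:* See Appendix D. ∎

Since $M\rho^*\le H$, Lemmas 1, 3 and 4 give the following theorem.

**Theorem 1:** In a separable model, Algorithm 1 satisfies, for every instance and every $\mathcal E$,
$$R(\mathcal E;\pi)\le\sum_{i:\Delta_i>0}\frac{8B^2\beta_n}{\Delta_i}+\kappa N^2B^4(1+\ln n)+C_0H.\tag{7}$$
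Moreover,
$$\limsup_{\mathcal E\to\infty}\frac{R(\mathcal E;\pi)}{\ln\mathcal E}\le\begin{cases}C_{\rm sel}&\text{on every instance of a discrete model},\\ C_{\rm sel}+C_{\rm pow}&\text{on every regular instance}.\end{cases}\tag{8}$$

The asymptotic statement does not need separability.

**Theorem 2:** In every model of Section II, Algorithm 2 satisfies (8). It also satisfies $R_{\rm sel}\le(C_{\rm sel}+o(1))\ln\mathcal E$ on every instance.

*Proof:* See Appendix E. ∎

For the converse, call an algorithm *consistent* if $R_{\rm sel}=o(\mathcal E^\alpha)$ for every instance and every $\alpha>0$. Both algorithms above are consistent.

An algorithm can be biased toward one particular value of $\rho^*$, so the converse for $C_{\rm pow}$ is an almost-everywhere statement. Through each instance with a unique optimal set and $\sigma^2>0$, consider the curve with $\nu^0=\nu$ and
$$\frac{d}{du}\ln\frac{d\nu_i^u}{d\nu_i}(x)=\psi_i(x;\nu^u)\quad(i\in S^*),\qquad\nu_i^u=\nu_i\quad(i\notin S^*).\tag{9}$$

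**Theorem 3:** Let $\pi$ be a consistent algorithm, which may know $\mathcal E$.

(a) On every instance, $\liminf_{\mathcal E\to\infty}R(\mathcal E;\pi)/\ln\mathcal E\ge C_{\rm sel}$.

(b) Each curve (9) exists on an interval $J$ around $0$, independent of $\pi$, with the following property. For Lebesgue-almost every $u\in J$, the instance $\nu^u$ is regular, and on it
$$\liminf_{k\to\infty}\frac{R(2^k;\pi)}{\ln2^k}\ge C_{\rm sel}(\nu^u)+C_{\rm pow}(\nu^u).$$

*Proof:* See Appendix F. ∎

Part (a) matches (8) in discrete models and whenever $C_{\rm pow}=0$. Every other regular instance lies on a curve covered by part (b).

### C. Complexity Analysis

*1) Space complexity:* With $L+1$ possible measurements per channel, Algorithm 1 stores $O(NL)$ counters. With continuous measurements, it stores its samples.

*2) Computational complexity:* A round of Algorithm 1 solves one monotone scalar equation and $N-M$ concave scalar maximizations, which we treat as exact. It never enumerates channel sets and does not use $\mathcal E$. Algorithm 2 does both. It establishes attainability, and we do not claim that it is efficient.

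## IV. Evaluation on Channel Models

The evaluations below are analytical.

### A. The Discrete Energy Consumption Model

In the model of [1], $\kappa=0$. Also, each positive $\Delta_i$ equals $\Delta_S$ for a suboptimal set $S$, so $\Delta_i\ge Mc_{\min}d_{\min}$. The coefficient of $\ln\mathcal E$ in (7) is therefore at most
$$\frac{8B^2(N-M)}{Mc_{\min}d_{\min}},$$
in place of order $\binom NMd_{\min}^{-2}$. The bound (7) stays finite when optimal sets tie, and Algorithm 1 has
$$\lim_{\mathcal E\to\infty}\frac{R(\mathcal E;\pi)}{\ln\mathcal E}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}$$
on every instance. The same formula holds, with the enlarged menus, when the SU may skip a transmission.

### B. The Channel Fading Model

Suppose an idle channel with gain $h\in[0,h_{\max}]$ delivers $W\ln(1+hP)$ for transmit energy $P\in[0,P_{\max}]$. At price $\rho>0$, the SU uses the water-filling energy $W/\rho-1/h$, clipped to $[0,P_{\max}]$.

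Assume that $S^*$ is unique, $\rho^*>0$, and $W/\rho^*-1/h$ equals $0$ or $P_{\max}$ with probability zero. Let $a$ be the mean number of channels of $S^*$ with $0<P<P_{\max}$ at price $\rho^*$. Dominated convergence gives $F''(\rho^*)=Wa/\rho^{*2}$. With $\bar r=\rho^*\bar c$ the mean data per slot,
$$C_{\rm pow}=\frac{Wa\sigma^2}{2\bar r^{\,2}}.$$
This term can be positive even when $M=N$ and there is no channel to reject.

## V. Conclusion

The optimal logarithmic loss of energy-constrained spectrum access is the sum of a channel selection cost and a price estimation cost. For continuous menus, we have not determined the exact loss when optimal sets tie or $F''(\rho^*)$ does not exist. An efficient algorithm for coupled menus also remains open.

## Appendix A: Preliminary Conclusions

**Lemma 5:** In a separable model, fix $i$ and $0<\epsilon\le1$. Call a sample size $m$ *inaccurate* if $\sup_{\rho\in\mathcal P}|\hat w_{i,m}(\rho)-w_i(\rho)|>\epsilon$.

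(a) The expected number of inaccurate sample sizes is at most $C_0(B/\epsilon)^3$.

(b) For $\beta>0$, the probability that $g_{i,m}(\rho,z)>\beta$ for some $m$, some $\rho\in\mathcal P$ and some $z\le w_i(\rho)-\epsilon$ is at most $C_0(B/\epsilon)^3e^{-\beta}$.

*Proof:* The function $V(x,\rho)=w_i(\rho)-\phi_i(x,\rho)$ has mean zero, has range of length at most $B$ in $x$, and is $1$-Lipschitz in $\rho$. Take a grid of at most $B/\epsilon$ prices such that each $\rho\in\mathcal P$ is within $\epsilon/2$ of a grid point $\rho'$. By Hoeffding's inequality, $m$ is inaccurate with probability at most $2(B/\epsilon)e^{-m\epsilon^2/(2B^2)}$. Summing over $m$ proves (a).

In (b), every admissible $\lambda$ is below $1/\epsilon$, because $b_i(\rho)-z\ge\epsilon$. For all $x$,
$$0<1+\lambda[z-\phi_i(x,\rho)]\le1+\lambda[V(x,\rho')-\epsilon/2].\tag{10}$$
Put $\lambda_0=4\epsilon/B^2$, and suppose the sum in (5) exceeds $\beta$ at $\lambda$.

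If $\lambda\le\lambda_0$, then $\ln(1+y)\le y$ gives
$$\exp\Big(\lambda_0\sum_{s\le m}[V(X_{i,s},\rho')-\epsilon/2]\Big)>e^\beta .$$
The left side is a supermartingale by Hoeffding's lemma.

If $\lambda>\lambda_0$, round it down to a point $\lambda'=\lambda_0(1+\epsilon/(2B))^j$ with $j$ a nonnegative integer. There are at most $C_0(B/\epsilon)^2$ such points below $1/\epsilon$. Since $(\lambda-\lambda')B\le\lambda\epsilon/2$, the right side of (10) is at most $1+\lambda'V(x,\rho')$. Hence $\prod_{s\le m}[1+\lambda'V(X_{i,s},\rho')]$ is a positive martingale that exceeds $e^\beta$.

So one of at most $C_0(B/\epsilon)^3$ fixed positive supermartingales started at $1$ exceeds $e^\beta$. Ville's maximal inequality proves (b). ∎

**Lemma 6:** (a) We have $\Gamma_S(\rho)\le M|\rho-\rho^*|$. In a discrete model, $\Gamma_S$ vanishes near $\rho^*$.

(b) For a regular instance and $\alpha>0$, there is $\epsilon_0>0$ with the following property. If $\hat F$ is convex, $\sup_{\mathcal P}|\hat F-F|\le\epsilon_0$, and $\hat F(\hat\rho)=0$ with $\hat\rho\in\mathcal P$, then
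$$\Gamma_{S^*}(\hat\rho)\le\Big(\frac{F''(\rho^*)}{2\bar c^{\,2}}+\alpha\Big)\hat F(\rho^*)^2 .$$

*Proof:* Let $(r,c)$ and $(r^*,c^*)$ be the choices at prices $\rho$ and $\rho^*$. Then $r^*-r\le\rho(c^*-c)$, so the bracket in (1) is at most $(\rho-\rho^*)(c^*-c)$. With finitely many menu points, all strict preferences at $\rho^*$ persist near $\rho^*$. This proves (a).

If $c(\rho)$ is the mean energy on $S^*$ at price $\rho$, then $-c(\rho)$ is a subgradient of $F$ at $\rho$. Regularity gives
$$\Gamma_{S^*}(\rho)=F(\rho^*)-F(\rho)-(\rho-\rho^*)c(\rho)=\big(\tfrac12F''(\rho^*)+o(1)\big)(\rho-\rho^*)^2 .$$
For small $\zeta$, take $\epsilon_0=\min\{\zeta^2,Mc_{\min}\zeta\}$. Then $|F(\hat\rho)|\le\epsilon_0$ implies $|\hat\rho-\rho^*|\le\zeta$. By convexity, every chord slope of $\hat F$ to the left of $\rho^*+\zeta$ is at most
$$\frac{\hat F(\rho^*+2\zeta)-\hat F(\rho^*+\zeta)}{\zeta}=-\bar c+O(\zeta).$$
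Thus $|\hat\rho-\rho^*|\le|\hat F(\rho^*)|/(\bar c-O(\zeta))$. Taking $\zeta$ small proves (b). ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1:* The set $S_t$ and the event $\{t\le\tau\}$ are determined before $X(t)$ is drawn. Therefore
$$U^\pi=\rho^*\,\mathbb E\sum_{t\le\tau}c_t-R_{\rm sel}-R_{\rm pow}.$$
The total energy spent lies in $[\mathcal E',\mathcal E'+M]$. Both loss terms are nonnegative, and both vanish for an optimal set used at price $\rho^*$. Hence $\sup_{\pi'}U^{\pi'}$ lies in $[\rho^*\mathcal E',\rho^*(\mathcal E'+M)]$, and subtraction proves the claim. ∎

*Lemma 2:* The $M$ largest $w_i$ sum to zero, so $I^*=\{i:\Delta_i\le0\}$ and
$$\Delta_S=\sum_{i\in S}\max\{\Delta_i,0\}+\sum_{i\notin S}\max\{-\Delta_i,0\}.$$
An instance that agrees with $\nu$ on $I^*$ and has finite divergences is confusing exactly when it raises some $w_i$, $i\notin I^*$, above $w^\circ$.

Changing one channel in (2) gives $\sum_{S\ni i}\eta_S\ge1/K_i$. Hence $C_{\rm sel}\ge\sum_{i\notin I^*}\Delta_i/K_i$. Conversely, for each $i\notin I^*$, put weight $1/K_i$ on the set formed by $i$ and $M-1$ best channels. This satisfies (2) and has exactly that cost.

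Inequality (3) is the duality of [13], and we include the argument. Write $Y=\phi_i(X_i,\rho^*)$ and $b=b_i(\rho^*)$. If $b\le w^\circ$, the supremum is infinite. Otherwise, let $\lambda^*$ maximize the concave function $G(\lambda)=\mathbb E\ln(1+\lambda(w^\circ-Y))$ on $[0,1/(b-w^\circ)]$. Since $G'(0)>0$, we have $\lambda^*>0$.

Put $Z=1+\lambda^*(w^\circ-Y)$. The first-order condition gives $\mathbb EZ^{-1}\le1$, with equality unless $\lambda^*$ is the right endpoint. Let $\mu$ be $Z^{-1}\nu_i$ plus the missing mass at a point where $Y=b$. Then $\int Z\,d\mu=1$, so $\int Y\,d\mu=w^\circ$, and $\mathrm{KL}(\nu_i\|\mu)\le G(\lambda^*)$.

Mixing in an arbitrarily small further mass at that point gives $K_i\le G(\lambda^*)$. By concavity, excluding the endpoint does not change the supremum. ∎

## Appendix C: Proof of Lemma 3

Fix $0<\delta\le d/8$ and put $\epsilon=\delta/B$. Call a round *bad* if either of the following holds at its start:

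- a leader or a challenger has an inaccurate sample size;
- some other channel $j$ has $w_j(\hat\rho)>z+\epsilon$.

Call all other rounds *good*.

Leaders and challengers are sampled in the round, so each inaccurate sample size causes at most one round of the first kind. In a round of the second kind, $g_{j,T_j}(\hat\rho,z)>\beta_k$. Since $\sum_ke^{-\beta_k}<\infty$, Lemma 5 bounds the expected number of bad rounds by $C_0N(B/\epsilon)^3$.

A round has at most $N$ slots, and each summand in (1) is at most $MB$. The initialization and the bad rounds therefore contribute at most
$$C_0MN^2B^7/\delta^3\tag{11}$$
to either term of (1).

Consider a good round. Every $j\notin\mathcal L$ has $w_j(\hat\rho)\le z+\epsilon$, where for challengers this follows from accuracy. The leaders are accurate, and their empirical values are at least $z$ and sum to zero. Hence $F_S(\hat\rho)\le M\epsilon$ for all $S$, while $F_{\mathcal L}(\hat\rho)\ge-M\epsilon$. The function $\max_SF_S$ vanishes at $\rho^*$ and has slopes at most $-Mc_{\min}$, so
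$$|\hat\rho-\rho^*|\le\epsilon/c_{\min}\le\delta.\tag{12}$$

Each $w_j(\cdot)$ is $1$-Lipschitz and $\epsilon+\epsilon/c_{\min}\le\delta$. Thus the $M$ leaders have $w_j\ge z-\delta$, and the $N-M+1$ channels outside $\mathcal L\setminus\{\ell\}$ have $w_j\le z+\delta$. It follows that $|z-w^\circ|\le\delta$. Since $2\delta<d$, the set $\mathcal L$ is optimal and $w_\ell=w^\circ$. So the leader slot has no selection loss, and the slot of challenger $i$ has selection loss exactly $\Delta_i$.

*Finite-energy bound.* Let $i$ be a challenger with $\Delta_i>0$ in a good round $k\le n$. Then
$$y:=z-\hat w_{i,T_i}(\hat\rho)\ge\Delta_i-2\delta\ge\tfrac34\Delta_i .$$
Take $\lambda=y/(2B^2)$ in (5) and use $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. This gives $\beta_n\ge T_iy^2/(4B^2)$. Since $T_i$ increases in each such round,
$$\#\{\text{good rounds }k\le n\text{ with challenger }i\}\le8B^2\beta_n/\Delta_i^2.\tag{13}$$
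Together with (11) for $\delta=d/8$, this proves the first claim.

*Asymptotic bound.* Fix $0<K_i'<K_i$, and choose $\lambda$ in (3) with value above $K_i'$. For small enough $\delta$, this $\lambda$ is admissible in (5) in every good round, and the variables
$$Y_s=\ln\big(1+\lambda[w^\circ-2\delta-\phi_i(X_{i,s},\rho^*)]\big)$$
are bounded and i.i.d. with mean above $K_i'$.

By (12) and $z\ge w^\circ-\delta$, the index in a good round is at least $\sum_{s\le T_i}Y_s$. The count in (13) therefore has expectation at most
$$\frac{\beta_n}{K_i'}+\sum_m\mathbb P\Big\{\sum_{s\le m}Y_s\le mK_i'\Big\}=\frac{\beta_n}{K_i'}+O(1),$$
by Hoeffding's inequality. Use $\beta_n\sim\ln\mathcal E$, let $K_i'\uparrow K_i$, and apply Lemma 2. ∎

## Appendix D: Proof of Lemma 4

By (11), only good rounds need attention. Put $\xi_{i,m}=\hat w_{i,m}(\rho^*)-w_i$ and $\hat F=\sum_{i\in\mathcal L}\hat w_{i,T_i}$. In a good round $\mathcal L$ is optimal, so $\hat F(\rho^*)=\sum_{i\in\mathcal L}\xi_{i,T_i}$. The slope bound on $\hat F$ and the Cauchy–Schwarz inequality give
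$$(\hat\rho-\rho^*)^2\le\frac1{Mc_{\min}^2}\sum_{i\in\mathcal L}\xi_{i,T_i}^2 .$$
The round has conditional expected power loss at most $N\kappa(\hat\rho-\rho^*)^2$. Each pair $(i,T_i)$ occurs for a leader at most once, and $\mathbb E\xi_{i,m}^2\le B^2/(4m)$. Summing over $i$ and $m\le n$ proves the first claim.

In a discrete model, (12) and Lemma 6(a) show that good rounds have no power loss once $\delta$ is small. This proves the second claim.

Now let the instance be regular. Fix $\alpha>0$ and take $\delta$ so small that $M\epsilon\le\epsilon_0$. Since $S^*$ is unique, every challenger in a good round has $\Delta_i>0$. By (12), (13) and Lemma 6(a), their slots cost at most $C\delta\beta_n$, with $C$ independent of $\delta$. By Lemma 6(b), and since $\alpha$ and $\delta$ can be taken arbitrarily small, it remains to prove
$$\mathbb E\sum_{k\le n}\mathbb I[k\text{ is good}]\Big(\sum_{i\in S^*}\xi_{i,T_i(k)}\Big)^2\le(\sigma^2+o(1))\ln n.\tag{14}$$

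Almost surely there are finitely many bad rounds. With (13), this gives $T_i(k)/k\to1$ for $i\in S^*$. Fix $\zeta\in(0,1/2)$. Let $k_0$ be the last round with $|T_i(k)-k|>\zeta k$ for some $i\in S^*$, or $0$ if there is none. It is almost surely finite and does not depend on $n$.

For $k>k_0$, the inner sum in (14) is bounded in absolute value by
$$\Big|\sum_{i\in S^*}\xi_{i,k}\Big|+\sum_{i\in S^*}\max_{|m-k|\le\zeta k}|\xi_{i,m}-\xi_{i,k}| .$$
By independence and Doob's inequality for the reverse martingales $\xi_{i,m}$, this has $L^2$ norm at most $(\sigma+C\sqrt\zeta)/\sqrt k$. These rounds contribute at most $(\sigma+C\sqrt\zeta)^2(1+\ln n)$.

For $k\le k_0$, note that $T_i(k)\le Nk$ and that different good rounds have different sample sizes. Since $\mathbb E\xi_{i,m}^4\le C/m^2$, these rounds contribute at most
$$M\sum_{i\in S^*}\sum_{m\le Nn}\mathbb E\big[\xi_{i,m}^2\,\mathbb I[m\le Nk_0]\big]\le\sum_{m\le Nn}\frac Cm\sqrt{\mathbb P\{Nk_0\ge m\}}=o(\ln n).$$
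Letting $\zeta\to0$ proves (14). ∎

## Appendix E: Proof of Theorem 2

McDiarmid's inequality and a grid of prices give, for $0<y\le1$,
$$\mathbb P\Big\{\sup_{\mathcal P}|\hat F_{S,m}-F_S|>y\Big\}\le Cy^{-1}e^{-my^2/C}.\tag{15}$$

*Step 1: wrong commitments are negligible.* Condition on the pilot, and suppose $\hat{\mathcal S}$ contains no optimal set. Certification then requires (6) with $\nu'=\nu$. By the method of types, this has probability at most
$$\prod_i(T_i+1)^{\lceil\ln\Lambda\rceil}\cdot e^{-\Lambda-\sqrt\Lambda}=o(1/n),$$
since $T_i=O(\Lambda^2)$. By (15), the probability that $\hat\rho_{S,m_2}$ ranks a suboptimal set at least as high as an optimal one is $O(e^{-\Lambda^2/C})$. Wrong commitments thus contribute $o(1)$ to (1).

*Step 2: the typical event.* Let $\mathcal G$ be the event that

- $\sup_{\mathcal P}|\hat F_{S,m_1}-F_S|\le c_{\min}\gamma/2$ for all $S$;
- the quantized empirical laws from the pilot, and from the plan if there is one, are within $\gamma/2$ of $Q\nu_i$ in $\ell_1$.

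All these estimates use at least $m_1$ samples, and $m_1\gamma^2\ge\Lambda^{1/4}$. So (15) and Hoeffding's inequality give $\mathbb P(\mathcal G^c)=o(\Lambda^{-2})$. There are $O(\Lambda^2)$ slots before commitment, and on $\mathcal G^c$ they contribute $o(1)$.

On $\mathcal G$, for large $\Lambda$, we have $\hat{\mathcal S}=\mathcal S^*$, $|\hat\rho-\rho^*|\le\gamma$ and $\hat\Delta_S=\Delta_S+o(1)$. If an admissible plan exists, its samples certify.

*Step 3: a cheap admissible plan exists.* Fix $\eta$ satisfying (2) and $\alpha>0$. Put $\eta'_S=(1+\alpha)\eta_S+\alpha$. We claim that the plan with $m_S=\lceil\eta_S'\Lambda\rceil$ for $S\notin\mathcal S^*$ is admissible on $\mathcal G$ for all large $\Lambda$.

Suppose not. Along a sequence $\Lambda\to\infty$, there are then $p$ and $\nu'$ violating (6), where $\|p_i-Q\nu_i\|_1\le2\gamma$ and $\nu'$ has an optimal set $S_0\notin\mathcal S^*$. By compactness, pass to a subsequence on which $S_0$ is fixed and $\nu'$ converges weakly to some $\nu^\infty$. The quantization error tends to zero uniformly, so $p\to\nu$ and $Q\nu'\to\nu^\infty$ weakly.

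KL divergence is jointly lower semicontinuous under weak convergence, and $T_i/\Lambda\to\infty$ on $I^*$. Hence $\nu^\infty$ agrees with $\nu$ on $I^*$, and
$$\sum_{S\notin\mathcal S^*}\eta_S'\sum_{i\in S}\mathrm{KL}(\nu_i\|\nu_i^\infty)\le1.\tag{16}$$
In particular all these divergences are finite, so $\nu_i\ll\nu_i^\infty$. Each $\rho_S$ is weakly continuous in the instance, which gives $F_{S_0}(\rho^*;\nu^\infty)\ge0$.

We next make this last inequality strict. For $i\in S_0\setminus I^*$, obtain $\mu_i$ by truncating the density $d\nu_i/d\nu_i^\infty$ at a large constant and normalizing. Replace $\nu_i^\infty$ by $(1-s_i)\nu_i^\infty+s_i\mu_i$, and let $G(s)$ be the resulting value of $F_{S_0}(\rho^*)$.

We have $G(0)\ge0$. If the truncation level is large, $G(1,\dots,1)<0$, because $F_{S_0}(\rho^*;\nu)<0$. So $G$ is a nonconstant polynomial that is affine in each variable. It is harmonic and therefore has no local maximum. Hence there are $s\to0$ with $G(s)>0$.

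For such $s$, of either sign, the new laws have densities with respect to $\nu_i^\infty$ that tend uniformly to $1$. They form confusing instances whose divergences converge to those of $\nu^\infty$. By (2), the left side of (16) is then at least $1+\alpha$, a contradiction.

The chosen plan has estimated cost no larger than this plan, and the pilot costs $O(\sqrt\Lambda)$. Letting $\alpha\to0$ and optimizing over $\eta$ gives $R_{\rm sel}\le(C_{\rm sel}+o(1))\Lambda$.

*Step 4: power loss.* On $\mathcal G$, verification makes $O(\Lambda)$ visits to suboptimal sets. By Lemma 6(a), each has power loss at most $M\gamma$. With Steps 1 and 2, this gives
$$R_{\rm pow}\le o(\Lambda)+\sum_{S\in\mathcal S^*}\sum_{m\le n}\mathbb E\,\Gamma_S(\hat\rho_{S,m}).$$
In a discrete model, the double sum is $O(1)$ by (15) and Lemma 6(a).

For a regular instance, expand $\phi_{S^*}(\cdot,\rho^*)$ in its orthogonal Hoeffding decomposition. The constant component is zero and the first-order components are the $\psi_i$. Averaging over the product of the empirical marginals divides the variance of an order-$j$ component by $m^j$. Thus
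$$\mathbb E\hat F_{S^*,m}(\rho^*)^2=\sigma^2/m+O(m^{-2}).$$
Lemma 6(b) and (15) now bound the double sum by $(C_{\rm pow}+o(1))\Lambda$. Lemma 1 completes the proof. ∎

## Appendix F: Proof of Theorem 3

*Part (a).* Let $N_S$ count the visits to $S$ in the first $n_0$ slots, and let $\nu'$ be confusing. Every set in $\mathcal S^*$ is suboptimal under $\nu'$. Let $A$ be the event $\sum_{S\notin\mathcal S^*}N_S\ge n_0/2$. Consistency and Markov's inequality give
$$\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)=o(\mathcal E^{\alpha-1})\quad\text{for every }\alpha>0 .$$
The Bretagnolle–Huber inequality $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ and the chain rule yield
$$\sum_{S\notin\mathcal S^*}\mathbb E_\nu N_S\sum_{i\in S}\mathrm{KL}(\nu_i\|\nu_i')\ge(1-o(1))\ln\mathcal E .$$
Every finite limit point of $(\mathbb E_\nu N_S/\ln\mathcal E)_{S\notin\mathcal S^*}$ therefore satisfies (2). Hence
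$$\liminf_{\mathcal E\to\infty}R_{\rm sel}/\ln\mathcal E\ge C_{\rm sel},\tag{17}$$
and Lemma 1 proves (a).

*Part (b), Step 1: the curve.* For continuous functions $f=(f_i)_{i\in S^*}$, consider the laws proportional to $e^{f_i}\nu_i$. These laws (in total variation), the root $\rho_{S^*}$, and the functions $\psi_i$ are all locally Lipschitz in $f$ for the supremum norm. The Picard–Lindelöf theorem gives a local $C^1$ solution of $\dot f_i=\psi_i$ with $f(0)=0$. The normalizing constants stay equal to $1$ because each $\psi_i$ has mean zero. This solves (9).

Choose a compact interval $J$ around $0$ on which $S^*$ stays the unique optimal set and $\sigma^2(u):=\sigma^2(\nu^u)$ stays positive. Write $F_u=F_{S^*}(\cdot;\nu^u)$, with root $\rho(u)$.

The derivative $\partial_uF_u(\rho)=\mathbb E_u[\phi_{S^*}(X,\rho)\sum_i\psi_i]$ is jointly continuous and equals $\sigma^2(u)$ at $\rho=\rho(u)$. Therefore
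$$F_u(\rho(v))=-(\sigma^2(u)+o(1))(v-u)\quad\text{as }v\to u .$$
By the slope bounds on $F_u$, the map $\rho(\cdot)$ is increasing and bi-Lipschitz. At regular points, $\rho'(u)=\sigma^2(u)/\bar c(u)$.

The log-likelihood ratio $Z=\ln(d\nu^v/d\nu^u)$ equals $(v-u)(\sum_i\psi_i+o(1))$ uniformly in $x$. Hence
$$\mathrm{KL}(\nu^u\|\nu^v)=\mathbb E_u[e^Z-1-Z]=\big(\tfrac12\sigma^2(u)+o(1)\big)(v-u)^2.\tag{18}$$

Also $|Z|\le C|u-v|$ on $J$. Since $\phi_{S^*}$ is convex in $\rho$, the increments of $F_u'$ and $F_v'$ agree up to a factor $e^{C|u-v|}$. By Lebesgue's theorem on monotone functions, at almost every price all $F_v'$ with rational $v\in J$ are differentiable. At such a price $\rho$, the comparison shows that every $F_u'$ is differentiable, and $F_v''(\rho)\to F_u''(\rho)$ as $v\to u$. Since $\rho(\cdot)$ is bi-Lipschitz, $\rho(u)$ is such a price for almost every $u$. These instances are regular.

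Finally, $u\mapsto\mathbb E_u\sum_i\psi_i(X_i;\nu)$ is $C^1$ with derivative $\sigma^2>0$ at $0$. Shrink $J$ so that this map is bi-Lipschitz. Inverting it at the clipped sample mean of slots $1,\dots,t-1$ gives estimators $\tilde u_t\in J$, with $\tilde u_1=0$, such that
$$\sup_{u\in J}\mathbb E_u(\tilde u_t-u)^4\le C/t^2.\tag{19}$$
Here and below, an estimator at slot $t$ may use the algorithm's random seed and all earlier measurements, sensed or not.

*Step 2: a bound for all estimators.* For each budget $\mathcal E=2^k$, let $\hat u_t\in J$, $t\le n_0$, be any estimators. We claim that for almost every $u$ and every $\zeta>0$,
$$\liminf_{k\to\infty}\frac1{\ln n_0}\sum_{t\le n_0}\mathbb E_u\min\{(\hat u_t-u)^2,\zeta^2\}\ge\frac1{\sigma^2(u)}.\tag{20}$$

Fix a closed interval $J'\subseteq J$ with rational endpoints, and let $\check u_t$ be the projection of $\hat u_t$ on $J'$. Let $\mathbb P_u$ be the law of the seed and the measurements of $n_0$ slots under $\nu^u$. Let $\mathbb Q$ be their law when $X(t)$ is instead drawn from $\nu^{\check u_t}$. By the chain rule,
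$$D_k(u):=\mathrm{KL}(\mathbb P_u\|\mathbb Q)=\sum_{t\le n_0}\mathbb E_u\mathrm{KL}(\nu^u\|\nu^{\check u_t}).$$

Let $U$ be uniform on a set $A\subseteq J'$ of measure $|A|>0$. Then $\mathbb ED_k(U)$ is at least the mutual information between $U$ and the data. By (19), $U$ can be estimated with mean squared error at most $C/n_0$. The Gaussian maximum-entropy bound therefore gives
$$\mathbb ED_k(U)\ge\ln|A|+\tfrac12\ln n_0-C .$$
So the set of $u\in J'$ with $D_k(u)\le\frac12\ln n_0-\sqrt{\ln n_0}$ has measure at most $e^{C-\sqrt{\ln n_0}}$. This is summable in $k$. By the Borel–Cantelli lemma, $\liminf_kD_k(u)/\ln n_0\ge1/2$ for almost every $u\in J'$.

This holds simultaneously for the countably many $J'$. For $u\in J'$ and $|J'|\le\zeta$, we have $(\check u_t-u)^2\le\min\{(\hat u_t-u)^2,\zeta^2\}$. Shrinking $J'$ to $u$ and using (18) proves (20).

*Step 3: transmission rules yield estimators.* Fix a rational $v\in J$. Suppose $t\le n_0$ and $S_t=S^*$. Given the past and the seed, the SU applies some rule $x\mapsto(r(x),c(x))$. Define
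$$G_t(\rho)=\int[\phi_{S^*}(x,\rho)-r(x)+\rho c(x)]\,\nu^v(dx)\ge0,$$
and let $\hat u_t$ be the least minimizer of $G_t(\rho(\cdot))$ on $J$. If $S_t\ne S^*$, put $\hat u_t=\tilde u_t$. These estimators do not depend on the true $u$.

The integrand is nonnegative. So under $\nu^u$, a slot with $S_t=S^*$ has conditional expected power loss at least $e^{-C|u-v|}G_t(\rho(u))$.

The function $G_t$ differs from $F_v$ by an affine function. If $\hat\rho:=\rho(\hat u_t)<\rho(u)$, minimality makes the right derivative of $G_t$ at $\hat\rho$ nonnegative. Hence
$$G_t(\rho(u))\ge\int_{\hat\rho}^{\rho(u)}[F_v'(s)-F_v'(\hat\rho)]\,ds .$$
The case $\hat\rho>\rho(u)$ is symmetric, with left derivatives. On each side, this lower bound is nondecreasing in $|\hat\rho-\rho(u)|$. For the points $u$ found in Step 1, it equals $(\frac12F_v''(\rho(u))+o(1))(\hat\rho-\rho(u))^2$ as $\hat\rho\to\rho(u)$. So for each $\alpha\in(0,1)$ there is $\zeta>0$, independent of $t$ and $\mathcal E$, with
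$$G_t(\rho(u))\ge\frac{1-\alpha}2F_v''(\rho(u))\,\rho'(u)^2\min\{(\hat u_t-u)^2,\zeta^2\}.\tag{21}$$

It remains to discard the slots with $S_t\ne S^*$. Put $q_t=\mathbb P_u\{S_t\ne S^*\}$. By (19) and the Cauchy–Schwarz inequality, for each $a>0$ their contribution to the sum in (20) is at most
$$C\sum_{t\le n_0}\frac{\sqrt{q_t}}t\le C(1+a\ln n_0)+C\Big(n_0^{-a}\sum_{t\le n_0}q_t\Big)^{1/2}.$$
By consistency the last term tends to zero. Since $a$ is arbitrary, these slots contribute $o(\ln n_0)$.

Combine (20) and (21), let $\alpha\to0$, and let $v\to u$ through the rationals. For almost every $u$,
$$\liminf_{k\to\infty}\frac{R_{\rm pow}}{\ln2^k}\ge\frac12F_u''(\rho(u))\,\frac{\sigma^4(u)}{\bar c(u)^2}\cdot\frac1{\sigma^2(u)}=C_{\rm pow}(\nu^u).$$
Adding (17) at $\nu^u$ and applying Lemma 1 proves (b). ∎

## References

[1] "Dynamic spectrum access for battery-operated IoT using multi-armed bandit," manuscript.

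[2] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu, "Budgeted multi-armed bandits with multiple plays," in *Proc. IJCAI*, 2016.

[3] D. P. Zhou and C. J. Tomlin, "Budget-constrained multi-armed bandits with multiple plays," in *Proc. AAAI*, 2018.

[4] P. Perrault, V. Perchet, and M. Valko, "Exploiting structure of uncertainty for efficient matroid semi-bandits," in *Proc. ICML*, 2019.

[5] R. Watanabe, J. Komiyama, A. Nakamura, and M. Kudo, "KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs," *IEICE Trans. Fundamentals*, vol. E100-A, no. 11, pp. 2470–2486, 2017.

[6] S. Cayci, A. Eryilmaz, and R. Srikant, "Budget-constrained bandits over general cost and reward distributions," in *Proc. AISTATS*, 2020.

[7] A. Luedtke, E. Kaufmann, and A. Chambaz, "Asymptotically optimal algorithms for budgeted multiple play bandits," *Machine Learning*, vol. 108, 2019.

[8] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

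[9] Y. Chen, Q. Zhao, and A. Swami, "Distributed spectrum sensing and access in cognitive radio networks with energy constraint," *IEEE Trans. Signal Processing*, vol. 57, no. 2, pp. 783–797, 2009.

[10] M. J. Neely, "Fast learning for renewal optimization in online task scheduling," *J. Machine Learning Research*, vol. 22, 2021.

[11] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini, "Making the most of your day: Online learning for optimal allocation of time," in *Proc. NeurIPS*, 2021.

[12] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, 1967.

[13] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *Proc. COLT*, 2010.

[14] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards," *IEEE Trans. Automatic Control*, vol. 32, no. 11, 1987.

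[15] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control and Optimization*, vol. 35, no. 3, 1997.

[16] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *Proc. AISTATS*, 2017.

[17] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Information Theory*, vol. 30, no. 4, 1984.
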